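\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\G}{\mathcal G}
\newcommand{\order}{\mathcal O}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\ellhat}{\widehat\ell}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Val}{\mathfrak R}
\newcommand{\err}{\operatorname{err}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\allowdisplaybreaks

\title{First-Order Regret in Linear Bandits Depends on the Horizon\\ Through Polytope Approximation}
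\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how first-order regret depends on the horizon $T$ in adversarial linear bandits with bounded noise. \citet{zhang2026} showed that $K$ unstructured arms admit regret $\order(\sqrt{KL^\star}+K)$, where $L^\star$ is the cumulative loss of the best arm, so that $T$ plays no role. In contrast, known first-order bounds for linear bandits grow with $T$. We determine the necessary growth for every compact action set. Let $d$ be the dimension of the space of losses, and let $H_T$ be, roughly, the logarithm of the number of vertices needed to approximate the convex hull of the actions to accuracy $d/T$. We give a parameter-free algorithm with regret $\order(\sqrt{dL^\star H_T}+dH_T)$, and we prove that every algorithm suffers $\Omega(H_T/\log d)$ on the same action set, even when $L^\star=0$. Hence horizon-free regret is possible if and only if the convex hull is a polytope. Rates such as $\Theta(\log\log T)$ and $\Theta(\log^*T)$ occur already in the plane. Technically, we extend the fixed-point sampling rule of \citet{zhang2026} to linearly dependent arms by showing that it suffices to threshold $4d$ arms fractionally. For $K$ arms, this gives regret $\order(\sqrt{dL^\star\log(eK/d)}+d\log(eK/d))$ with no further logarithmic factor.
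\end{abstract}

\section{Introduction}

We study the role of the horizon in first-order regret bounds. In an adversarial bandit problem, a learner picks an action in each of $T$ rounds and sees only the loss of that action. A first-order bound measures its regret in terms of the cumulative loss $L^\star$ of the best fixed action. For multi-armed bandits (MAB) with $K$ arms, \citet{zhang2026} recently obtained the optimal bound $\order(\sqrt{KL^\star}+K)$. This bound is \emph{horizon-free}: if one arm never incurs a loss, then the learner's expected total loss is $\order(K)$ however long the game lasts. The mechanism is a soft threshold, which lowers the sampling probability of every arm and sets the smallest ones to zero.

The situation is less clear for linear bandits, where the mean losses lie in a known space of dimension $d$. The available first-order bounds, such as the $\widetilde\order(d\sqrt{L^\star})$ bound of \citet{ito2020}, contain powers of $\log T$. The soft threshold does not transfer directly, because its cost grows with the number of arms, and because removing an arm removes data used to estimate the other arms. In fact, no method can be horizon-free in general: with Bernoulli observations, the sphere forces logarithmic regret even when $L^\star=0$ \citep{lumbreras2024pure}. The simplex and the sphere thus behave differently, and these results do not say what happens between them. This raises the following question:
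\begin{center}
\emph{Which action sets admit horizon-free first-order regret,\\ and how fast must the regret grow with the horizon on all the others?}
\end{center}

We answer both parts using one geometric quantity $H_T$, defined in Eq.~\eqref{eq:H}, which measures how well the action set is approximated by a polytope with few vertices. Theorem~\ref{thm:main} shows that, for every compact action set, every horizon, and every loss budget $L\ge0$,
$$
 \Omega\left(\frac{H_T}{\log d}\right)\le\text{minimax regret subject to }L^\star\le L\le\order\left(\sqrt{dLH_T}+dH_T\right).
$$
In particular, the regret stays bounded as $T$ grows exactly when the convex hull of the actions is a polytope. Section~\ref{sec:sphere} shows that the horizon can also enter the leading term. For example, there are subsets of the circle with minimax regret $\Theta(\sqrt{L\log\log T}+\log\log T)$ for all $L\le\sqrt T$.

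Since $H_T$ can grow arbitrarily slowly, the upper bound cannot afford any factor depending on $T$. Its core, in Section~\ref{sec:finite}, is a bound of $\order(\sqrt{DL^\star}+D)$ for $K$ arms, where $D=d\log(eK/d)$. The case $d=K$ is the first-order theorem of \citet{zhang2026}. We choose the thresholds and the loss estimator jointly, and we show that any obstruction to this choice would produce a large near-identity matrix of rank at most $d$. For the lower bound, in Section~\ref{sec:general}, a fixed-point argument lets the environment rescale its candidate losses so that one observed loss multiplies each posterior probability by at most $d$. To our knowledge, these are the first horizon-free first-order bound for general finite-armed linear bandits and the first characterization of the horizon dependence for every action set.

\subsection{Related work}

Withholding play from unlikely arms goes back to \citet{allenberg2006}. It was developed for feedback graphs by \citet{lykouris2018}, for expert advice by \citet{allenzhu2018}, and for Thompson sampling by \citet{bubeck2020}. Our starting point is \citet{zhang2026}, from which we take the thresholded Tsallis iterate, the one-round target inequality, and the learning rate based on observed losses. \citet{zhang2026graphs} extend that approach to feedback graphs, with logarithmic factors in $T$. For linear bandits, \citet{bubeck2012} obtain worst-case regret $\order(\sqrt{dT\log K})$. The first-order bounds of \citet{ito2020,lee2020,vanerven2025} have a leading term at least linear in $d$ and depend on $\log T$. In the stochastic setting, \citet{lumbreras2024linear,lumbreras2024pure} obtain polylogarithmic regret on spheres when the noise vanishes at the optimum.

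Several of our tools have earlier counterparts. Optimizing the sampling distribution together with the estimator, and analyzing the result by duality, is the idea of exploration by optimization \citep{lattimore2020,lattimore2021}. Tuning the regularizer to obtain $\log(K/d)$ follows \citet{kale2014}. Lemma~\ref{lem:rank} combines the rank bound for perturbed identity matrices \citep{alon2009} with random deletion, in the spirit of bounds on disagreement coefficients \citep{foster2021}. Lemma~\ref{lem:balance} is an $\ell_1$ analogue of the transform of \citet{forster2002}, and it uses a well-conditioned basis as in \citet{dasgupta2009}. The weights in Section~\ref{sec:sphere} are those of Student-type M-estimators \citep{kent1991}.

\section{Preliminaries}

The action set $\A$ is a compact subset of a Euclidean space with at least two points. Denote by $d\ge2$ the dimension of the space of affine functions on $\A$, which is one more than the dimension of its affine hull. Denote by $\cL$ the set of affine functions from $\A$ to $[0,1]$.

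In round $t$, the environment picks $\ell_t\in\cL$, possibly depending on past actions and observations. Simultaneously, the learner draws $A_t\in\A$. It then pays and observes a loss $y_t\in[0,1]$ whose conditional mean, given the past, $\ell_t$, and $A_t$, is $\ell_t(A_t)$. The environment chooses the noise, so both exact and Bernoulli observations are allowed. MAB is the case $\A=\{e_1,\ldots,e_K\}$, where $d=K$.

As in \citet{zhang2026}, we measure pseudo-regret:
$$
 L_T(a)\triangleq\E\left[\sum_{t=1}^T\ell_t(a)\right],\qquad
 L^\star\triangleq\min_{a\in\A}L_T(a),\qquad
 \Reg_T\triangleq\E\left[\sum_{t=1}^Ty_t\right]-L^\star.
$$
Denote by $\Val_T(\A,L)$ the infimum over algorithms of the supremum of $\Reg_T$ over environments with $L^\star\le L$.

For a finite nonempty $S\subseteq\A$, denote by $\err(S)\triangleq\sup_{f\in\cL}(\min_Sf-\min_\A f)$ the error of approximating $\conv(\A)$ by the polytope $\conv(S)$. By separation, $\err(S)=0$ exactly when the two hulls coincide. Our complexity measure is
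\begin{equation}
 H_T\triangleq\inf_{S}\left\{\log(e|S|)+\frac Td\,\err(S)\right\}.
 \label{eq:H}
\end{equation}
It is affine invariant, nondecreasing in $T$, and at least one. A $(1/T)$-net of $\A$ in the norm $\sup_{f\in\cL}|f(a)-f(a')|$ needs at most $(3T)^{d-1}$ points, so $H_T=\order(d\log(eT))$.

\paragraph{Notation.}
We write $[K]\triangleq\{1,\ldots,K\}$ and $[u]_+\triangleq\max\{u,0\}$. The probability simplex in $\R^K$ is $\Delta_K$, and $\one$ is the all-ones vector. Denote by $\kl(u,v)$ the relative entropy between Bernoulli distributions with means $u$ and $v$. The symbols $\order$, $\Omega$, and $\Theta$ hide only universal constants.

\section{Horizon-Free First-Order Regret via Fractional Thresholding}
\label{sec:finite}

This section treats a finite action set $\A=\{a_1,\ldots,a_K\}$. We identify $\ell_t$ with the vector $(\ell_t(a_i))_{i\in[K]}$, which lies in a known subspace $V\subseteq\R^K$ of dimension $d\le K$. Section~\ref{sec:target} states what we need from one round, Section~\ref{sec:design} shows that it can always be achieved, and Section~\ref{sec:finite-proof} derives the regret bound.

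\subsection{From Fixed-Point Sampling to a Feasibility Problem}
\label{sec:target}

We use follow-the-regularized-leader (FTRL) with the Tsallis regularizer
$$
 \Psi(x)\triangleq-\frac1{\alpha\kappa}\sum_{i=1}^Kx_i^\alpha,\qquad
 \kappa\triangleq\frac1{2+\log(K/d)},\qquad\alpha\triangleq1-\kappa.
$$
Consider a round with iterate $x$ and learning rate $\eta$, and set $s_k\triangleq\eta x_k^\kappa$. Suppose that the loss estimate has the form $\theta\one+\gamma$, with $\theta\in\R$ and $|s_k\gamma_k|\le1/2$ for all $k$. Its stability cost is then at most $\|\gamma\|_*^2\triangleq\sum_kx_ks_k\gamma_k^2$ (Lemma~\ref{lem:ftrl}). We want the estimated loss of $x$ to cover both this cost and the loss just observed. For a unit loss, the suitable estimates form the set
\begin{equation}
 \G\triangleq\left\{\theta\one+\gamma:\ \max_k|s_k\gamma_k|\le\frac12,\quad
 1-\ip x\gamma+\|\gamma\|_*^2\le\theta\le1+\sum_k\frac{x_k}{s_k}\right\}.
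 \label{eq:G}
\end{equation}
The upper limit on $\theta$ only serves to make $\G$ compact, and it always exceeds the lower limit. The set $\G$ is convex and contains $\one$.

We look for weights $0\le\nu_i\le x_i$ and vectors $g^i\in\G$. With $Z\triangleq\sum_i\nu_i$, the learner plays arm $i$ with probability $\nu_i/Z$ and, on observing $y$, uses the estimate $Zyg^i$. This estimate has mean $\sum_i\nu_i\ell_{t,i}g^i$. Because losses are nonnegative, it is biased downward whenever there is $w\in[0,1]^K$ such that
\begin{equation}
 \sum_{i=1}^K\nu_iv_ig^i_k=w_kv_k\qquad\text{for all }v\in V\text{ and }k\in[K].
 \label{eq:reproduce}
\end{equation}
A fraction $1-Z$ of the learner's loss is left uncovered, so $Z$ should be close to one. For MAB and $\alpha=1/2$, the rule of \citet{zhang2026} is $\nu_i=[x_i-4Zs_i]_+$, which charges a threshold of order $s_i$ to all $K$ arms. We will charge arm $i$ only a fraction $\omega_i$ of this threshold, with the fractions summing to at most $4d$.

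\subsection{Constructing the Thresholds}
\label{sec:design}

The dimension enters through the following lemma. Its hypothesis involves only truncated squares, which is what allows the estimates in Eq.~\eqref{eq:G} to be bounded.

\begin{lemma}
\label{lem:rank}
Let $M$ be a square matrix of rank at most $d$. Suppose that $u_i>0$ and $0<r_i\le\min\{1,M_{ii}\}$ satisfy $\sum_ku_k\min\{1,M_{ki}^2\}\le r_i$ for every $i$. Then $u_ir_i\le1$ for every $i$, and $\sum_iu_ir_i\le4d$.
\end{lemma}

\begin{proof}
The term $k=i$ gives $u_ir_i^2\le r_i$, which is the first claim. The matrix $Q_{ki}\triangleq M_{ki}/\sqrt{M_{kk}M_{ii}}$ has unit diagonal and rank at most $d$. Form a random set $U$ by including each $i$ independently with probability $u_ir_i/2$, and let $Y_i\triangleq\sum_{k\in U\setminus\{i\}}\min\{1,Q_{ki}^2\}$. Then $Y_i$ is independent of the event $\{i\in U\}$, and
$$
 \E[Y_i]\le\sum_k\frac{u_kr_k}2\cdot\frac{\min\{1,M_{ki}^2\}}{r_kr_i}\le\frac12,
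$$
where the first inequality uses $r_kr_i\le\min\{1,M_{kk}M_{ii}\}$.

Let $Q'$ be the principal submatrix of $Q$ on $U'\triangleq\{i\in U:Y_i<1\}$. For $i\in U'$, no term of $Y_i$ is truncated, so column $i$ of $Q'$ has squared norm at most $1+Y_i$. Let $P$ be the orthogonal projection onto the column space of $Q'$. Expanding $\|Q'-P\|_F^2\ge0$ gives
$$
 d\ge\operatorname{rank}(Q')\ge2\operatorname{tr}(Q')-\|Q'\|_F^2\ge\sum_{i\in U'}(1-Y_i)\ge\sum_{i\in U}(1-Y_i).
$$
The right-hand side has expectation at least $\frac14\sum_iu_ir_i$.
\end{proof}

\begin{lemma}
\label{lem:design}
Let $x\in\Delta_K$ and $s\in\R^K$ have positive coordinates. There exist $\omega,w\in[0,1]^K$ and $g^1,\ldots,g^K\in\G$ such that $\sum_i\omega_i\le4d$, the weights $\nu_i\triangleq x_i-4s_i\omega_i$ are nonnegative, and Eq.~\eqref{eq:reproduce} holds.
\end{lemma}

\begin{proof}
Denote by $\mathcal X$ the set of triples $(\omega,w,G)$ such that $\omega,w\in[0,1]^K$, $\sum_i\omega_i\le4d$, $\nu\ge0$, and column $i$ of the $K\times K$ matrix $G$ lies in $\nu_i\G$. This set is nonempty, convex, and compact. Eq.~\eqref{eq:reproduce} says that every row of $G-\operatorname{diag}(w)$ is orthogonal to $V$.

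Suppose that no point of $\mathcal X$ has this property. Strict separation from the subspace of such matrices gives a matrix with rows in $V$, which we write as $(x_kF_{ki})_{k,i}$, such that
\begin{equation}
 \sum_{i=1}^K\sum_{k=1}^Kx_kF_{ki}G_{ki}>\sum_{i=1}^Kx_iw_iF_{ii}\qquad\text{for all }(\omega,w,G)\in\mathcal X.
 \label{eq:separate}
\end{equation}
We construct a point violating this inequality. Define
$$
 b_i\triangleq\min_{g\in\G}\sum_kx_kF_{ki}g_k,\qquad
 \bar F_i\triangleq\sum_kx_kF_{ki},\qquad
 u_i\triangleq\frac{x_i}{4s_i},\qquad
 B\triangleq\{i:b_i>[F_{ii}]_+\}.
$$
Since $\one\in\G$, we have $\bar F_i\ge b_i>0$ for $i\in B$. For such $i$ and all $k$, set $M_{ki}\triangleq(\bar F_i-F_{ki})/\bar F_i$. The vector $\bar F$ and all rows of $F$ lie in $V$, so $M$ has rank at most $d$. Moreover, $\sum_kx_kM_{ki}=0$.

Fix $i\in B$. Let $2s_k\gamma_k$ be $M_{ki}$ clipped to $[-1,1]$, and let $\theta=1-\ip x\gamma+\|\gamma\|_*^2$. Then $\theta\one+\gamma\in\G$, so
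\begin{align*}
 b_i&\le\bar F_i\sum_kx_k(1-M_{ki})(\theta+\gamma_k)
 =\bar F_i\left(1+\|\gamma\|_*^2-\sum_kx_kM_{ki}\gamma_k\right)\\
 &\le\bar F_i\left(1-\sum_ku_k\min\{1,M_{ki}^2\}\right),
\end{align*}
where the last step uses $x_ks_k\gamma_k^2=u_k\min\{1,M_{ki}^2\}$ and $x_kM_{ki}\gamma_k\ge2u_k\min\{1,M_{ki}^2\}$. As $b_i>[F_{ii}]_+$, it follows that
$$
 \sum_ku_k\min\{1,M_{ki}^2\}<r_i\triangleq1-\frac{[F_{ii}]_+}{\bar F_i}=\min\{1,M_{ii}\}.
$$
Lemma~\ref{lem:rank}, applied to the submatrix of $M$ on $B\times B$, gives $u_ir_i\le1$ on $B$ and $\sum_{i\in B}u_ir_i\le4d$.

Now set $\omega_i=u_i(1-[F_{ii}]_+/b_i)$ for $i\in B$, and $\omega_i=0$ otherwise. On $B$, we have $0\le\omega_i\le u_ir_i$ because $b_i\le\bar F_i$, and $\nu_i=x_i[F_{ii}]_+/b_i\ge0$. Outside $B$, we have $\nu_i=x_i$. In both cases, $\nu_ib_i\le x_i[F_{ii}]_+$. Let column $i$ of $G$ be $\nu_i$ times a minimizer defining $b_i$, and let $w_i$ be the indicator of $F_{ii}>0$. This point lies in $\mathcal X$, and the two sides of Eq.~\eqref{eq:separate} equal $\sum_i\nu_ib_i$ and $\sum_ix_i[F_{ii}]_+$. This is a contradiction.
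\end{proof}

The resulting method is Algorithm~\ref{alg:main}. In the variables $(\omega,w,G)$, Lemma~\ref{lem:design} is a convex feasibility problem with $\order(K^2)$ unknowns, which we assume is solved exactly.

\begin{algorithm2e}[t]
\caption{Tsallis FTRL with Fractional Thresholding}
\label{alg:main}
\DontPrintSemicolon
\KwIn{actions $a_1,\ldots,a_K$ with loss space $V$ of dimension $d$.}
Set $D=d\log(eK/d)$ and $\widehat L_0=0$\;
\For{$t=1,2,\ldots$}{
 Set $\epsilon_t=\sqrt{D/(4D+\sum_{\tau<t}y_\tau)}$ and $\eta_t=\epsilon_t/(16d^\alpha)$\;
 Let $x_t$ minimize $\langle x,\widehat L_{t-1}\rangle+\Psi(x)/\eta_t$ over $\Delta_K$, and set $s_{t,k}=\eta_tx_{t,k}^\kappa$\;
 Obtain $\omega_t,w_t,\nu_t,g_t^1,\ldots,g_t^K$ from Lemma~\ref{lem:design} for $(x_t,s_t)$, and set $Z_t=\sum_i\nu_{t,i}$\;
 Sample $I_t$ from $\nu_t/Z_t$, play $a_{I_t}$, and receive $y_t$\;
 Set $\ellhat_t=Z_ty_tg_t^{I_t}$ and $\widehat L_t=\widehat L_{t-1}+\ellhat_t$\;
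}
\end{algorithm2e}

\begin{theorem}
\label{thm:finite}
With $D=d\log(eK/d)$, Algorithm~\ref{alg:main} satisfies, for every $T$ and every $k\in[K]$,
$$
 \E\left[\sum_{t=1}^Ty_t\right]-L_T(a_k)\le\order\left(\sqrt{DL_T(a_k)}+D\right).
$$
\end{theorem}

For $d=K$, this is the bound of \citet{zhang2026}, whose leading term is optimal \citep{gerchinovitz2016}. The proof is unchanged if $V$ is replaced by a subspace of dimension at most $d$ that is announced at the start of each round. It therefore also covers time-varying features, as well as bandits with $K$ experts advising on $d$ actions.

\subsection{Proof of Theorem~\ref{thm:finite}}
\label{sec:finite-proof}

\begin{proof}
We first bound the mass removed by thresholding:
\begin{equation}
 1-Z_t=4\eta_t\sum_i\omega_{t,i}x_{t,i}^\kappa
 \le4\eta_t\left(\sum_i\omega_{t,i}^{1/\alpha}\right)^\alpha
 \le4\eta_t(4d)^\alpha\le\epsilon_t\le\frac12,
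 \label{eq:defect}
\end{equation}
where the first inequality is H\"older's inequality and the second uses $\omega_{t,i}\le1$. In particular, the sampling distribution is well defined.

Write $g_t^{I_t}=\theta\one+\gamma$ as in Eq.~\eqref{eq:G}. Since $Z_ty_t\in[0,1]$, the estimate $\ellhat_t$ satisfies the hypothesis of Lemma~\ref{lem:ftrl}, and
$$
 \langle x_t,\ellhat_t\rangle-\|Z_ty_t\gamma\|_*^2
 \ge Z_ty_t\left(\theta+\ip{x_t}\gamma-\|\gamma\|_*^2\right)\ge Z_ty_t.
$$
Denote by $Y\triangleq\sum_{t=1}^Ty_t$ the learner's total loss. Lemma~\ref{lem:ftrl} now gives, on every realization,
$$
 \sum_{t=1}^TZ_ty_t\le\widehat L_{T,k}+\frac{2K^\kappa}{\kappa\eta_{T+1}}
 \le\widehat L_{T,k}+64e\sqrt{D(4D+Y)},
$$
where the last step uses $(K/d)^\kappa\le e$ and $d/\kappa\le2D$. By Eq.~\eqref{eq:defect} and $y_t\le4D$, the remaining loss satisfies
$$
 \sum_{t=1}^T(1-Z_t)y_t\le\sqrt D\sum_{t:y_t>0}\frac{y_t}{\sqrt{\sum_{\tau\le t}y_\tau}}\le2\sqrt{DY}.
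$$
By Eq.~\eqref{eq:reproduce}, the conditional mean of $\ellhat_{t,k}$ is $w_{t,k}\ell_{t,k}\le\ell_{t,k}$. Adding the last two displays and applying Jensen's inequality yields
$$
 \E[Y]-L_T(a_k)\le176\sqrt{D(4D+\E[Y])}.
$$
Solving this quadratic inequality for $\E[Y]$ proves the theorem.
\end{proof}

\section{Horizon Dependence on an Arbitrary Action Set}
\label{sec:general}

We now allow any compact action set. The next theorem shows that running Algorithm~\ref{alg:main} on approximating polytopes gives the correct dependence on the horizon.

\begin{theorem}
\label{thm:main}
For every compact action set $\A$, the following hold.
\begin{enumerate}
\item[(a)] There is an algorithm that knows neither $T$ nor $L^\star$ and satisfies $\Reg_T\le\order(\sqrt{dL^\star H_T}+dH_T)$ for all $T\ge1$.
\item[(b)] For all $T\ge1$ and $L\ge0$, we have $\Val_T(\A,L)\ge\Val_T(\A,0)=\Omega(H_T/\log d)$.
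\end{enumerate}
Consequently, for each fixed $L\ge0$, $\sup_T\Val_T(\A,L)$ is finite if and only if $\conv(\A)$ is a polytope.
\end{theorem}

The two bounds agree within a factor $\order(d\log d)$ whenever $L\le dH_T$. They also determine, within the same factor, the smallest $C$ for which the guarantee $\E[\sum_ty_t]\le2L^\star+C$ can hold in all environments.

The lower bound rests on two lemmas. Denote by $\cL_0$ the set of $f\in\cL$ with minimum zero and maximum one. The first lemma turns the difficulty of approximating $\A$ into a prior on $\cL_0$ under which every action is unlikely to be nearly optimal.

\begin{lemma}
\label{lem:prior}
For every $\delta>0$, there are $f_1,\ldots,f_N\in\cL_0$, a prior $\mu\in\Delta_N$, and a set $S\subseteq\A$ such that $\err(S)\le\delta$ and $|S|=\order(d^2/p(\mu)^2)$, where
$$
 p(\mu)\triangleq\max_{a\in\A}\ \mu\{k:f_k(a)\le\delta/2\}.
$$
\end{lemma}

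The values $f_k(a)$ may differ by many orders of magnitude, in which case a single observed loss could nearly identify $k$. The second lemma rules this out, for all actions at once, by rescaling the functions. Rescaling preserves their zeros.

\begin{lemma}
\label{lem:balance}
Let $f_1,\ldots,f_N\in\cL$, and let $\mu\in\Delta_N$ have positive coordinates. There is $c\in[0,1]^N$ with $\max_kc_k=1$ such that
\begin{equation}
 c_kf_k(a)\le d\sum_{j=1}^N\mu_jc_jf_j(a)\qquad\text{for all }k\in[N]\text{ and }a\in\A.
 \label{eq:balance}
\end{equation}
\end{lemma}

We deduce the theorem from these lemmas here, and prove them in Section~\ref{sec:lemmas}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Bounded $H_T$.} Suppose that $H_T<h$ for all $T$. Then there are sets $S_T$ with $\log(e|S_T|)\le h$ and $\err(S_T)\le dh/T$. By compactness, a subsequence converges to a set $S\subseteq\A$ with $\log(e|S|)\le h$ and $\err(S)=0$. Thus $\conv(\A)$ is a polytope. Conversely, if $\conv(\A)$ is a polytope, its vertices belong to $\A$ and give a uniform bound on $H_T$. The last claim of the theorem therefore follows from (a) and (b).

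\emph{Part (a).} For $j\ge0$, let phase $j$ consist of the rounds $t$ with $2^j\le H_t<2^{j+1}$. The nonempty phases are consecutive deterministic intervals. If phase $j$ has a last round $T_j$, choose $S_j$ with $\log(e|S_j|)+T_j\err(S_j)/d\le2^{j+1}$. If it never ends, use the preceding paragraph to choose $S_j$ with $\log(e|S_j|)\le2^{j+1}$ and $\err(S_j)=0$. In phase $j$, run a fresh copy of Algorithm~\ref{alg:main} on $S_j$. Its parameter $D$ is at most $d2^{j+1}$.

Fix $T$ and an optimal action $a^\star$. Denote by $L^{(j)}(a)$ the expected loss of $a$ over the rounds of phase $j$ up to time $T$. Dividing $L^{(j)}$ by the number of these rounds gives a function in $\cL$, so some $a\in S_j$ satisfies $L^{(j)}(a)\le L^{(j)}(a^\star)+d2^{j+1}$. Since $L^{(j)}(a^\star)\le L^\star$, Theorem~\ref{thm:finite} bounds the regret to $a^\star$ in this phase by $\order(\sqrt{d2^jL^\star}+d2^j)$. Summing over the phases with $2^j\le H_T$ proves (a).

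\emph{Part (b).} Apply Lemma~\ref{lem:prior} with $\delta=dH_T/(2T)$, and call the resulting prior $\mu_1$. By Eq.~\eqref{eq:H}, the set $S$ in that lemma satisfies $\log(e|S|)\ge H_T/2$. Hence, for a universal constant $C_0$,
\begin{equation}
 \log\frac1{2d\,p(\mu_1)}\ge\frac{H_T}4-C_0\log d.
 \label{eq:prior}
\end{equation}

The environment draws a hidden index $k^\star\sim\mu_1$ and uses Bernoulli observations. Denote by $\mu_t$ the posterior of $k^\star$ before round $t$, and call round $t$ \emph{active} if $p(\mu_t)\le1/(2d)$. In an active round, the environment applies Lemma~\ref{lem:balance} to $\mu_t$ on its support, obtains $c_t$, and sets $\ell_t=c_{t,k^\star}f_{k^\star}$. In an inactive round, it sets $c_t=0$ and $\ell_t=0$. Bayes' rule expresses $\mu_t$ through past actions and observations alone, so each value of $k^\star$ defines a valid environment. In each of them, a zero of $f_{k^\star}$ never incurs a loss, so $L^\star=0$.

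Let $\bar\ell_t\triangleq\sum_k\mu_{t,k}c_{t,k}f_k$ and $\pi_t\triangleq\bar\ell_t(A_t)$. The regret averaged over $k^\star$ is $R\triangleq\E[\sum_{t=1}^T\pi_t]$.

We first show that active rounds are costly. In such a round, applying Eq.~\eqref{eq:balance} to an index $k$ with $c_{t,k}=1$ and an action with $f_k(a)=1$ gives $\sum_j\mu_{t,j}c_{t,j}\ge1/d$. Therefore, for every $a\in\A$,
\begin{equation}
 \bar\ell_t(a)\ge\frac\delta2\left(\sum_j\mu_{t,j}c_{t,j}-p(\mu_t)\right)\ge\frac\delta{4d}=\frac{H_T}{8T}.
 \label{eq:rate}
\end{equation}

Next, we show that reaching an inactive round is also costly. If $y_t=1$, then Eq.~\eqref{eq:balance} shows that each posterior probability is multiplied by at most $d$. If $y_t=0$, each is multiplied by at most $1/(1-\pi_t)$. Thus $p(\mu_t)\le e^Wp(\mu_1)$ for all $t\le T$, where
$$
 W\triangleq\sum_{t=1}^T\left(y_t\log d+(1-y_t)\log\frac1{1-\pi_t}\right)\ge0.
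$$
Since $-(1-\pi)\log(1-\pi)\le\pi$ on $[0,1]$, we have $\E[W]\le R\log(ed)$.

If all $T$ rounds are active with probability at least $1/2$, then Eq.~\eqref{eq:rate} gives $R\ge H_T/16$. Otherwise, with probability at least $1/2$, the variable $W$ exceeds the left-hand side of Eq.~\eqref{eq:prior}. In either case,
$$
 R\ge\min\left\{\frac{H_T}{16},\ \frac{H_T/4-C_0\log d}{2\log(ed)}\right\}.
$$
Some value of $k^\star$ has regret at least $R$, which proves (b) when $H_T\ge8C_0\log d$. For smaller $H_T$, it is enough to show that $\Val_T(\A,0)\ge1/2$. To see this, fix $f\in\cL_0$, let $\ell_1$ be $f$ or $1-f$ with equal probability, and set all later losses to zero.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:prior} and~\ref{lem:balance}}
\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Let $f_1,\ldots,f_N\in\cL_0$ be a $(\delta/2)$-net of $\cL_0$ in the supremum norm, and consider the caps $\{a\in\A:f_k(a)\le\delta/2\}$. Let $\mu$ minimize $p(\cdot)$, and write $p=p(\mu)>0$. The caps divide $\A$ into finitely many cells. The minimax theorem for matrix games therefore gives a finitely supported distribution on $\A$ under which every cap has mass at least $p$.

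We use the net theorem of \citet{haussler1987}: for a set system of VC dimension at most $d$ and a finitely supported distribution, some $\order((d/p)\log(ed/p))$ points of the support meet every set of mass at least $p$. The caps are cut out by halfspaces of a $(d-1)$-dimensional affine space, so their VC dimension is at most $d$. We obtain $S\subseteq\A$ of size $\order(d^2/p^2)$ that meets every cap. Then $\min_Sf\le\delta$ for every $f\in\cL_0$. For any $f\in\cL$, the function $f-\min_\A f$ is an element of $\cL_0$ multiplied by a number in $[0,1]$. Hence $\err(S)\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
The case $N=1$ is immediate. By homogeneity, it suffices to find $c\in\Delta_N$ satisfying Eq.~\eqref{eq:balance}. Denote by $C_k$ the set of $c\in\Delta_N$ for which the inequality with index $k$ holds at every action. This set is closed and contains the face $\{c_k=0\}$.

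We claim that these sets cover $\Delta_N$. Fix $c$. The vectors $(c_kf_k(a))_{k\in[N]}$, for $a\in\A$, span a space of dimension $m\le d$, which we equip with the norm $\|v\|=\sum_k\mu_k|v_k|$. By Auerbach's lemma, this space has a basis of unit vectors $v^1,\ldots,v^m$ in which all coefficients of any vector $v$ are at most $\|v\|$ in absolute value. Thus $|v_k|\le\|v\|\sum_j|v^j_k|$. Since $\sum_k\mu_k\sum_j|v_k^j|=m\le d$, some $k$ has $\sum_j|v_k^j|\le d$. For this $k$, we have $c\in C_k$.

We conclude with a standard Knaster--Kuratowski--Mazurkiewicz argument. Suppose that $\bigcap_kC_k$ is empty. Reading indices modulo $N$, the map
$$
 c\longmapsto\left(\frac{\operatorname{dist}(c,C_{k+1})}{\sum_j\operatorname{dist}(c,C_j)}\right)_{k\in[N]}
$$
is then continuous from $\Delta_N$ to itself, and it has a fixed point $c$ by Brouwer's theorem. At this point, $c\in C_{k+1}$ implies $c_k=0$, and hence $c\in C_k$. As $c$ belongs to one of the sets, it belongs to all of them, which is a contradiction.
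\end{proof}

\section{The Leading Term for Unit-Norm Actions}
\label{sec:sphere}

Theorem~\ref{thm:main}(b) concerns the additive term. We now show that the number of distinguishable actions also enters the $\sqrt L$ term whenever the actions have unit Euclidean norm.

\begin{theorem}
\label{thm:sphere}
Suppose that $\A$ lies on the unit sphere and contains points $a_1,\ldots,a_N$, with $N\ge2$, at pairwise distances at least $r$. For $L>0$ and $T\ge40L/r^2$,
$$
 \Val_T(\A,L)=\Omega\left(\min\left\{L,\sqrt{L\log N}\right\}\right).
$$
\end{theorem}

For a set of $K$ unit vectors, $H_T=\log(eK)$ for all large $T$. Our theorems therefore show that \emph{every} such set has minimax regret of order $\sqrt{L\log K}+\log K$ at large horizons, up to factors depending only on $d$. For infinite sets, they give the following family of rates, which we verify in Appendix~\ref{app:circle}.

\begin{corollary}
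\label{cor:circle}
Let $J$ be any set of positive integers, and let $h(u)\triangleq1+|J\cap[1,\log_{16}u]|$ for $u\ge1$. There is a compact subset $\A_J$ of the unit circle with $\Val_T(\A_J,0)=\Theta(h(T))$ and, for $1\le L\le T/160$,
$$
 \Omega\left(\sqrt{L\,h(T/L)}+h(T)\right)\le\Val_T(\A_J,L)\le\order\left(\sqrt{L\,h(T)}+h(T)\right).
$$
\end{corollary}

Taking $J$ to be all positive integers, the powers of two, or the towers of twos makes $h(T)$ of order $\log T$, $\log\log T$, or $\log^*T$, respectively. In each of these cases, the two bounds match for $L\le\sqrt T$.

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Set $\lambda\triangleq L/T$ and $\epsilon\triangleq\min\{1/8,\sqrt{\log N/L}\}$. Draw $k^\star$ uniformly from $[N]$ and use Bernoulli observations. Call a round active if the current posterior $\mu$ satisfies $\max_k\mu_k\le3/4$. In inactive rounds, the loss is zero, so the posterior no longer changes.

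Consider an active round. For $m$ in the closed unit ball and $\sigma>0$, let
$$
 \beta_k\triangleq\frac{\|a_k-m\|^2}{\sigma^2+\|a_k-m\|^2}.
$$
At least a quarter of the posterior mass lies at distance at least $r/2$ from $m$. The equation $\sum_k\mu_k\beta_k=\epsilon$ therefore has a unique solution $\sigma=\sigma(m)$, which is continuous in $m$ and at least $r/2$. By Brouwer's theorem, we can choose $m$ with $m=\sum_k\mu_k(1-\beta_k)a_k/(1-\epsilon)$. For an action $a$, write $\zeta\triangleq(a-m)/\sigma$, and write $\zeta_k\triangleq(a_k-m)/\sigma$. Then
$$
 1-\beta_k=\frac1{1+\|\zeta_k\|^2},\qquad\sum_k\mu_k(1-\beta_k)\zeta_k=0.
$$
Define $f_0(a)\triangleq1+\|\zeta\|^2$ and
$$
 f_k(a)\triangleq(1-\beta_k)\left(1+\|\zeta-\zeta_k\|^2\right)
 =1+(1-\beta_k)\left(\|\zeta\|^2-2\ip\zeta{\zeta_k}\right).
$$
These functions are affine on $\A$ because $\|a\|=1$. They are positive and at most $1+4/\sigma^2\le20/r^2\le1/(2\lambda)$. The environment plays $\ell_t=\lambda f_{k^\star}$. Since $f_k(a_k)=1-\beta_k\le1$, the cumulative mean loss of $a_{k^\star}$ never exceeds $L$.

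If the learner plays $a$, its conditional expected regret to $a_{k^\star}$ in this round is
\begin{equation}
 \lambda\sum_k\mu_k\bigl(f_k(a)-f_k(a_k)\bigr)=\lambda\left(\epsilon+(1-\epsilon)\|\zeta\|^2\right).
 \label{eq:sphere-regret}
\end{equation}
Since $(1-\beta_k)\|\zeta_k\|\le\sqrt{\beta_k}$, we have $|f_k(a)-f_0(a)|\le\sqrt{\beta_k}\|\zeta\|(\|\zeta\|+2)$, and hence $(f_k(a)-f_0(a))^2\le5\beta_k\|\zeta\|^2f_0(a)$. The conditional mutual information between $k^\star$ and $y_t$ is therefore at most
\begin{equation}
 \sum_k\mu_k\kl\bigl(\lambda f_k(a),\lambda f_0(a)\bigr)
 \le2\lambda\sum_k\mu_k\frac{(f_k(a)-f_0(a))^2}{f_0(a)}\le10\lambda\epsilon\|\zeta\|^2,
 \label{eq:sphere-info}
\end{equation}
where the first inequality uses $\kl(u,v)\le(u-v)^2/(v(1-v))$ and $\lambda f_0\le1/2$.

Denote by $R$ the total expected regret to $a_{k^\star}$. By the chain rule and Eqs.~\eqref{eq:sphere-regret} and~\eqref{eq:sphere-info}, the expected relative entropy of the final posterior from the prior is at most $12\epsilon R$. If some round is inactive, this relative entropy is at least $\kl(3/4,1/N)\ge(\log N)/6$. If all rounds are active, the nonnegative quantities in Eq.~\eqref{eq:sphere-regret} sum to at least $\epsilon L$. One of these events has probability at least $1/2$, so
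$$
 R\ge\frac12\min\left\{\epsilon L,\frac{\log N}{72\epsilon}\right\}.
$$
Substituting the value of $\epsilon$ and fixing the worst $k^\star$ completes the proof.
\end{proof}

\section{Conclusion}

We showed that the horizon-free first-order guarantee for MAB extends precisely to the action sets whose convex hull is a polytope. On all other sets, the regret grows with the logarithm of the number of vertices needed for approximation. The upper bound comes from a fractional version of fixed-point sampling whose cost is governed by the dimension.

Several points remain open. Our bounds on the additive term differ by a factor $\order(d\log d)$, and our lower bound on the leading term requires unit-norm actions. Both lower bounds use adaptive environments and Bernoulli observations, so they do not settle the oblivious or noiseless problems. Finally, the algorithm solves a convex program over an explicit list of vertices, which can be exponentially long in $d$.

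\appendix

\section{Omitted Details in Section~\ref{sec:finite}}

The following is the usual Tsallis FTRL inequality \citep[cf.][]{zimmert2021}, in a form that allows signed estimates.

\begin{lemma}
\label{lem:ftrl}
Let $\eta_1\ge\cdots\ge\eta_{T+1}>0$, and let $x_t$ and $s_t$ be as in Algorithm~\ref{alg:main}. Suppose that $\ellhat_t=\theta_t\one+\gamma_t$ with $|s_{t,j}\gamma_{t,j}|\le1/2$ for all $t$ and $j$. Then, for every $k\in[K]$,
$$
 \sum_{t=1}^T\langle x_t,\ellhat_t\rangle-\widehat L_{T,k}
 \le\frac{2K^\kappa}{\kappa\eta_{T+1}}+\sum_{t=1}^T\sum_{j=1}^Kx_{t,j}s_{t,j}\gamma_{t,j}^2.
$$
\end{lemma}

\begin{proof}
Add a constant to $\Psi$ so that its minimum over $\Delta_K$ is zero. Its maximum is then at most $K^\kappa/(\alpha\kappa)\le2K^\kappa/\kappa$. Denote by $\Phi_t$ the optimal value of the problem defining $x_t$, so that $\Phi_1=0$ and $\Phi_{T+1}\le\widehat L_{T,k}+2K^\kappa/(\kappa\eta_{T+1})$. Let $D_\Psi$ be the Bregman divergence of $\Psi$. The iterate $x_t$ has positive coordinates, so its optimality condition, together with $\Psi\ge0$ and $\eta_{t+1}\le\eta_t$, gives
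$$
 \langle x_t,\ellhat_t\rangle\le\Phi_{t+1}-\Phi_t
 +\max_{z\in\Delta_K}\left\{\ip{x_t-z}{\gamma_t}-\frac{D_\Psi(z,x_t)}{\eta_t}\right\},
$$
where $\theta_t$ disappears because $\ip{x_t-z}\one=0$.

Dropping the constraint $\sum_jz_j=1$ separates the maximum into coordinates. Fix one coordinate, omit its indices, and denote by $\varphi(\gamma)$ its maximum value. With $v=s\gamma$, the maximizer is $z=x(1+\kappa v)^{-1/\kappa}$. We have $\varphi(0)=0$ and $\varphi'(\gamma)=x-z$. For $|v|\le1/2$, Bernoulli's inequality gives
$$
 1-v\le(1+\kappa v)^{-1/\kappa}\le\frac1{1+v}.
$$
Thus $|\varphi'(\gamma)|\le2xs|\gamma|$, and so $\varphi(\gamma)\le xs\gamma^2$. Summing over coordinates and rounds proves the lemma.
\end{proof}

\section{Omitted Details in Section~\ref{sec:sphere}}
\label{app:circle}

\begin{proof}[Proof of Corollary~\ref{cor:circle}]
Let $\A_J$ consist of $\pm e_1$, $\pm e_2$, and the points of the unit circle with angles $\sum_{j\in J}\xi_j4^{-j}$, where $\xi\in\{0,1\}^J$. This set is compact and has $d=3$. Because it contains $\pm e_1$ and $\pm e_2$, every $f\in\cL$ is $1$-Lipschitz.

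For $u\ge1$, let $n=\lfloor\log_{16}u\rfloor$, and denote by $P_u$ the set of points whose angles have $\xi_j=0$ for all $j>n$. It has $2^{h(u)-1}$ points at pairwise distances at least $4^{-n}/2\ge1/(2\sqrt u)$. Grouping the angles by their digits up to position $n$ gives $2^{h(u)-1}$ compact clusters, each contained in an arc of length $\order(1/\sqrt u)$.

We first show that $H_T=\Theta(h(T))$. Take $u=T$, and let $S$ consist of $\pm e_1$, $\pm e_2$, and the two endpoints of each cluster. An arc of length $\rho\le1$ lies within distance $\order(\rho^2)$ of its chord, so $\err(S)=\order(1/T)$. This gives $H_T=\order(h(T))$.

Conversely, let $S$ be arbitrary. For each $a_0\in\A_J$, the function $\|a-a_0\|^2/4$ belongs to $\cL$, so $S$ has a point within distance $2\sqrt{\err(S)}$ of $a_0$. A single point is that close to at most $\order(1+\sqrt{T\err(S)})$ points of $P_T$. Hence $2^{h(T)-1}\le\order(|S|(1+\sqrt{T\err(S)}))$. Taking logarithms gives $h(T)=\order(\log(e|S|)+T\err(S))$, and therefore $h(T)=\order(H_T)$.

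Theorem~\ref{thm:main} now yields the upper bounds and the lower bound $\Omega(h(T))$. For the remaining term, take $u=T/(160L)$ and apply Theorem~\ref{thm:sphere} to $P_u\cup\{-e_1\}$ with $r=1/(2\sqrt u)$. Here $40L/r^2=T$ and $\log N=\Theta(h(u))=\Theta(h(T/L))$, so the regret is $\Omega(\min\{L,\sqrt{L\,h(T/L)}\})$. If this minimum equals $L$, then $\sqrt{L\,h(T/L)}\le h(T)$, and the bound $\Omega(h(T))$ already suffices.
\end{proof}

\end{document}
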